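# A Horizon Threshold for Policy Portfolios in Robust MDPs with Few Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy portfolio for a robust Markov decision process is a small set of memoryless policies, judged by the worst-case regret of its best member. Exact synthesis under a budget of $k$ policies is $\exists\forall\mathbb R$-complete (Engelen et al. 2026). We study how many extra policies make synthesis tractable when the transitions are affine in a fixed number $d$ of parameters ranging over a box. Let $H$ be the effective horizon, and normalize values to $[0,1]$.

For every constant $C$ there is a $c>0$ such that approximating the regret of the best single policy within a factor $C$ is NP-hard, even using $cH^{d/2}$ policies. Conversely, for every fixed $\alpha>0$, we construct $kH^{d/2}\varepsilon^{-\alpha}\operatorname{polylog}(H/\varepsilon)$ deterministic policies whose regret is at most $\varepsilon$ above that of the best $k$ policies. The running time is polynomial in the model size, $H$ and $1/\varepsilon$. The exponent $d/2$ is thus optimal unless $\mathsf P=\mathsf{NP}$.

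The construction rests on a structural result. Every history-dependent policy is dominated up to $\varepsilon$, at all parameter values, by a portfolio of $H^{d/2}\operatorname{polylog}(H/\varepsilon)$ memoryless deterministic policies.

## 1 Introduction

A robust Markov decision process (RMDP) describes a system whose transition probabilities are known only to lie in a given set. When the true probabilities are fixed and can be learned after deployment, one can prepare several policies and choose among them later.

Engelen, Junges, Pérez and Suilen (2026) call such a set an *adaptive policy portfolio*. They prove that optimal synthesis is $\exists\forall\mathbb R$-complete. For models with a few parameters they propose a heuristic, which solves the MDP on a parameter grid and clusters the resulting policies. Their lower bound uses unboundedly many parameters and an exact budget, and their heuristic has no guarantee. We ask how close an efficient construction can come to the optimum if it may exceed the budget.

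As a motivating example, consider an actuator with an unknown slip level and a fine scale of calibrations, each losing its squared distance to the true level. Add one self-correcting mode that always loses $\varepsilon$. This mode is never optimal, so solving the MDP at grid points never produces it. Yet it does the work of about $\varepsilon^{-1/2}$ calibrations. A good construction must find such compromise policies.

We show that the cost of finding them is a factor of essentially $H^{d/2}$ in portfolio size, where $H=1/(1-\gamma)$. This is the number of parameter values that a single run can tell apart. Distinguishable values can place unrelated demands on a policy, and reconciling those demands is NP-hard. Among nearly indistinguishable values, a linear relaxation can be rounded with negligible loss.

| Task | Portfolio size | Outcome |
|---|---|---|
| Reach regret $C\rho_1+c$ | $cH^{d/2}$ | NP-hard (Corollary 2) |
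| Reach regret $\rho_k^{\mathrm{HD}}+\varepsilon$ | $kH^{d/2}\varepsilon^{-\alpha}L^{O(1)}$ | polynomial time (Theorem 4) |
| Reach regret $\rho_k+\varepsilon$, each parameter used by one choice | $k\varepsilon^{-\alpha}L^{O(1)}$ | polynomial time (Theorem 5) |
| Dominate a history-dependent policy up to $\varepsilon$ | $H^{d/2}L^{O(1)}$ | always possible, with optimal exponent (Theorem 3) |

**Table 1: Approximate synthesis with $d$ parameters over a box.** Here $\rho_k$ and $\rho_k^{\mathrm{HD}}$ are the optimal regrets of $k$ memoryless and $k$ history-dependent policies, and $L=\log_2(2H/\varepsilon)$. The numbers $d$, $C$ and $\alpha$ are fixed, and $c$ is sufficiently small.

**Contributions.**

1. We prove that a size overhead of order $H^{d/2}$ is unavoidable unless $\mathsf P=\mathsf{NP}$.
2. We give a construction with the same exponent of $H$ that is within $\varepsilon$ of the optimal regret on every instance.
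3. We show that this exponent also governs how many memoryless policies replace one policy with memory.
4. We trace the overhead to parameters shared between choices, and show that selecting among pointwise optimal policies cannot achieve our guarantee.

The main text states the results and outlines the arguments. The appendices contain complete proofs.

### Related Work

The closest work is Engelen et al. (2026). Lutz et al. (2026) study the same objective for a finite list of MDPs, prove NP-hardness at $k=1$, and give an exact branch-and-bound method. For the robust *value* objective, Li (2025) proves NP-hardness over Markov policies with two transition kernels. Suilen and Pérez (2026) show that the nonrectangular value problem is $\exists\forall\mathbb R$-complete for memoryless policies and undecidable for history-dependent ones. These lower bounds do not allow the algorithm extra policies. To our knowledge, neither side of the trade-off in Table 1 was known.

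In $K$-adaptable optimization with linear objectives, Carathéodory's theorem bounds the number of solutions needed (Hanasusanto, Kuhn and Wiesemann 2015; Buchheim and Kurtz 2017). Our last rounding step is that argument. It does not suffice alone, because the mixture that imitates a history-dependent policy changes with the parameters. We also use barycentric spanners (Awerbuch and Kleinberg 2008). The count of $H^{d/2}$ distinguishable models is classical (Clarke and Barron 1990). Our formula gadget follows the familiar division into clause and consistency tests, which Engelen et al. also use.

## 2 Problem Statement

**Definition 1 ($d$-parameter RMDP).** A *$d$-parameter RMDP* is a tuple $M=(S,A,P,R,s_\iota,\gamma)$ with finite state and action sets, rewards $R:S\times A\to[0,1]$, initial state $s_\iota$ and discount $\gamma\in(0,1)$. For each *choice* $(s,a)$, the row $P_\theta(\cdot\mid s,a)$ is affine in $\theta$ and is a distribution for every $\theta\in[0,1]^d$. All data are rational. The *horizon* is $H=1/(1-\gamma)$.

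After rescaling, the benchmarks of Engelen et al. have this form with $d=2$. A model is *acyclic* if its only cycles are self-loops at absorbing states.

**Values and regret.** An unqualified *policy* may be randomized and history-dependent. Its normalized value is
$$V^\pi_\theta=(1-\gamma)\,\mathbb E^\pi_\theta\sum_{t\ge0}\gamma^tR(s_t,a_t)\in[0,1].$$
Put $V^*_\theta=\sup_\pi V^\pi_\theta$. For a finite set $\Pi$ of policies, let
$$\mathrm{Rreg}(\Pi)=\sup_{\theta\in[0,1]^d}\Big(V^*_\theta-\max_{\pi\in\Pi}V^\pi_\theta\Big).$$
A *portfolio* is a finite set of memoryless, possibly randomized, policies. Let $\rho_k$ be the infimum of $\mathrm{Rreg}$ over portfolios of at most $k$ members. Let $\rho^{\mathrm{HD}}_k\le\rho_k$ be the infimum over sets of at most $k$ arbitrary policies. As in Engelen et al., regret does not charge for identifying the best member online.

**Input conventions.** The dimension $d$ is fixed, and hidden constants may depend on it. The budget $k$ is unary, $\varepsilon\in(0,1/2)$ is rational, and $L=\log_2(2H/\varepsilon)$. *Polynomial time* means polynomial in the input length, $H$ and $1/\varepsilon$.

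## 3 Computational Complexity

Call a 3-CNF formula *far from satisfiable* if every assignment falsifies at least a tenth of its clauses. Distinguishing such formulas from satisfiable ones is NP-hard (Håstad 2001).

**Theorem 1.** *For each $d\ge1$ there is a constant $c_d>0$ with the following property. Let $\varphi$ be a 3-CNF formula, let $k,H$ be positive integers, and let $\beta\in(0,10^{-3}]$ be rational, with*
$$N=\big\lfloor c_d\,(H/\ln(1/\beta))^{d/2}\big\rfloor\ge1.$$
*One can construct in polynomial time an acyclic $d$-parameter RMDP of horizon $H$ such that:*

1. *if $\varphi$ is satisfiable, a portfolio of $k$ deterministic policies has regret at most $\beta$;*
2. *if $\varphi$ is far from satisfiable, every portfolio with fewer than $kN$ members has regret at least $k^{-2/d}/(1000d)$.*

*Proof sketch.* The model tosses coins to locate $\theta$ in one of at least $N$ blocks. Each block checks one half of the formula test on each of many copies, following a Hadamard codeword. One block is easy to serve, but two blocks together check both halves on half of the copies. Buffers between blocks keep a satisfying assignment nearly optimal at all intermediate parameters. See Appendix B. ∎

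**Corollary 2.** *For all $d\ge1$ and $C\ge1$ there is a $c>0$ such that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm always returns a portfolio with at most $cH^{d/2}$ members and regret at most $C\rho_1+c$. This holds on acyclic $d$-parameter RMDPs for each fixed integer $H\ge2$.*

For general $k$, take $\beta$ and $\varepsilon$ to be small multiples of $k^{-2/d}$. Theorem 1 then shows that guaranteeing regret $\rho_k+\varepsilon$ in polynomial time requires $\Omega\big(k(H/\log 2k)^{d/2}\big)$ members, unless $\mathsf P=\mathsf{NP}$. The overhead therefore multiplies the budget.

## 4 Portfolio Construction

### Replacing Memory by a Portfolio

**Theorem 3.** *For every $d$-parameter RMDP, policy $\pi$ and error $\varepsilon$, there is a portfolio $\Sigma$ of at most $H^{d/2}L^{O(1)}$ deterministic policies such that*
$$\max_{\sigma\in\Sigma}V^\sigma_\theta\ge V^\pi_\theta-\varepsilon\qquad\text{for all }\theta\in[0,1]^d.$$
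*For $\varepsilon\le1/(4000d)$, $\Omega(H^{d/2})$ members can be necessary, even if they may randomize.*

*Proof sketch.* Divide the parameters into cells on which occupancy measures change by a small relative amount and values are close to polynomials. On a cell, imitate $\pi$ at the center. The resulting error is small compared with what some perturbation of the imitation gains. Perturbations come in nearly opposite pairs, and their gains lie close to a low-dimensional space. A few pairs therefore repay the error throughout the cell. See Appendix C. ∎

The bound is independent of the numbers of states and actions. It applies in particular to policies obtained by belief-space planning.

### Competing with the Optimal Portfolio

**Theorem 4.** *Fix $d$ and $\alpha>0$. Given a $d$-parameter RMDP, $k$ and $\varepsilon$, a polynomial-time algorithm returns a portfolio $\Pi$ of deterministic policies with*
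$$\mathrm{Rreg}(\Pi)\le\rho^{\mathrm{HD}}_k+\varepsilon,\qquad |\Pi|\le kH^{d/2}\varepsilon^{-\alpha}L^{O(1)}.$$
*For $k=1$, the factor $\varepsilon^{-\alpha}$ can be removed. For general $k$, it can be removed at the cost of a factor $2^{L^{O(1)}}$ in running time.*

*Proof sketch.* The proof of Theorem 3 uses only linear constraints on the occupancy measures of $\pi$. On each cell, enumerate approximate value functions, solve these constraints, and round. This gives a candidate pool containing a small dominating set for every policy. Greedy set cover selects the portfolio. See Appendix C. ∎

### The Role of Shared Parameters

If each parameter affects the row of at most one choice, the model is $(s,a)$-rectangular. The overhead then depends only polylogarithmically on the horizon.

**Theorem 5.** *If each parameter affects at most one choice, Theorem 4 holds with $\rho_k$ in place of $\rho_k^{\mathrm{HD}}$ and without the factor $H^{d/2}$.*

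*Proof sketch.* The occupancy measures of memoryless policies are ratios of nonnegative multi-affine functions. Their relative stability does not depend on $H$, which permits larger cells. See Appendix D. ∎

### Pointwise Optimal Candidates

The heuristic of Engelen et al. selects among policies that are optimal at some parameter value. No refinement of its grid or clustering can give it the guarantee of Theorem 4.

**Proposition 6.** *For every $\varepsilon$ there is an acyclic $d$-parameter RMDP with $H=2$, of size polynomial in $1/\varepsilon$, in which every portfolio of somewhere-optimal policies with regret at most $\rho_1+\varepsilon$ has $\Omega(\varepsilon^{-d/2})$ members.*

This is the actuator of the introduction; see Appendix E. On these instances Theorem 4 uses only $\operatorname{polylog}(1/\varepsilon)$ members.

## 5 Conclusion

For a fixed number $d$ of parameters over a box, and assuming $\mathsf P\ne\mathsf{NP}$, the horizon exponent in the size overhead of efficient portfolio synthesis is exactly $d/2$. The same exponent is, unconditionally, the price of replacing memory by a portfolio.

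Our algorithm has large polynomial exponents, and we have not evaluated it experimentally. Two questions remain open: removing $\varepsilon^{-\alpha}$ in polynomial time for general $k$, and extending the upper bounds to $d$-dimensional polytopes with arbitrarily many facets.

## References

- Awerbuch, B.; and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *JCSS* 74(1).
- Buchheim, C.; and Kurtz, J. 2017. Min–max–min robust combinatorial optimization. *Math. Program.* 163.
- Chvátal, V. 1979. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4(3).
- Clarke, B.; and Barron, A. 1990. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory* 36(3).
- Engelen, K.; Junges, S.; Pérez, G. A.; and Suilen, M. 2026. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929.
- Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.
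- Hanasusanto, G.; Kuhn, D.; and Wiesemann, W. 2015. K-adaptability in two-stage robust binary programming. *Oper. Res.* 63(4).
- Håstad, J. 2001. Some optimal inapproximability results. *JACM* 48(4).
- Li, Y. 2025. Computational hardness of static distributionally robust Markov decision processes. arXiv:2511.02224.
- Lutz, S.; Vos, D.; Spaan, M. T. J.; and Lukina, A. 2026. Optimizing minimax regret in uncertain MDPs with small sets of policies. arXiv:2608.02509.
- Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.
- Suilen, M.; and Pérez, G. A. 2026. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.

## Appendix A: Conventions and Primitives

A *terminal with payoff $r$* is an absorbing state with reward $r$. In our constructions all other rewards are zero, so reaching it at time $\ell$ is worth $\gamma^\ell r$. Undescribed actions duplicate a described one.

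**Inequalities with slack.** For vectors indexed by $S\times A$, absolute values and inequalities are entrywise. We write $x\le y+[\xi]$ if $\sum_{s,a}\max\{x(s,a)-y(s,a),0\}\le\xi$. Such inequalities can be added, chained and multiplied by nonnegative scalars, with the slacks adding and scaling accordingly.

**Spanners.** A finite set of vectors spanning a space of dimension $r$ has $r$ members of which every member is a linear combination with coefficients in $[-1,1]$. By Cramer's rule, a basis of maximum volume has this property. It is called a *barycentric spanner*.

### A.1 Changing the Parameters

**Lemma 7.** *Every policy satisfies $|V^\pi_\theta-V^\pi_{\theta'}|\le H\|\theta-\theta'\|_\infty$. Moreover, let $o\in(0,1)^d$ and $u_i=\min\{o_i,1-o_i\}$. Then every row satisfies*
$$|P_\theta-P_o|\le\max_i\frac{|\theta_i-o_i|}{u_i}\,P_o,\qquad \sum_{s':P_o(s')>0}\frac{(P_\theta(s')-P_o(s'))^2}{P_o(s')}\le\max_i\frac{2(\theta_i-o_i)^2}{u_i}.$$

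*Proof.* Split the slope of the row in $\theta_i$ into its positive and negative parts $p_i^+$ and $p_i^-$. Then
$$P_\theta=p_0+\sum_i\big(\theta_ip_i^++(1-\theta_i)p_i^-\big),$$
where $p_0\ge0$ is the entrywise minimum over the box. Rows sum to one, so $p_i^+$ and $p_i^-$ have the same mass $\omega_i$, and $\sum_i\omega_i\le1$.

The first row bound is immediate. By Cauchy–Schwarz, the sum in the second is at most $\sum_i\omega_i(\theta_i-o_i)^2\big(\frac1{o_i}+\frac1{1-o_i}\big)$, which proves it.

Finally, rows at $\theta$ and $\theta'$ have total variation distance at most $\delta=\|\theta-\theta'\|_\infty$. Coupled runs separate by time $t$ with probability at most $t\delta$, and $(1-\gamma)\sum_tt\gamma^t\le H$. ∎

Put $J=\lceil H/\varepsilon\rceil$ and $\Gamma=\{(j-\frac12)/J:1\le j\le J\}^d$. By Lemma 7, moving to the nearest point of $\Gamma$ changes every value by at most $\varepsilon/2$. Regret on $\Gamma$ therefore determines robust regret up to $\varepsilon$.

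### A.2 Occupancy Measures

Let $\mu^\pi_\theta(s,a)=(1-\gamma)\sum_t\gamma^t\Pr^\pi_\theta[s_t=s,a_t=a]$, so that $V^\pi_\theta=\langle\mu^\pi_\theta,R\rangle$. Define
$$(B_\theta x)(s)=\sum_ax(s,a)-\gamma\sum_{s',a'}P_\theta(s\mid s',a')\,x(s',a'),$$
$$F_\theta=\{\mu\ge0:B_\theta\mu=(1-\gamma)\mathbf 1_{s_\iota}\}.$$
The polytope $F_\theta$ is the set of all occupancy measures at $\theta$. Each vertex belongs to a memoryless deterministic policy, which can be read from its support (Puterman 1994, §6.9).

A *mixture* is a distribution over memoryless deterministic policies. Its values and occupancy measures are the corresponding averages. Every point of $F_\theta$ is the occupancy measure of a mixture. For rational data, such a mixture can be found in polynomial time by decomposing the point into vertices (Grötschel, Lovász and Schrijver 1988).

A *circulation at $\theta$* is a vector $x$ with $B_\theta x=0$. Differences of points of $F_\theta$ are circulations.

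**Lemma 8 (Repair).** *Let $\nu\in F_\theta$ and $\lambda>0$, and let $x$ be a circulation at $\theta$ with $|x|\le\lambda\nu+[\xi]$. Then some circulation $y$ at $\theta$ has $|y|\le\lambda\nu$ and $\|x-y\|_1\le3H\xi$.*

*Proof.* Let $\bar x$ be $x$ clipped to the box $\{y:|y|\le\lambda\nu\}$. Then $\|x-\bar x\|_1\le\xi$, and so $\|B_\theta\bar x\|_1\le2\xi$.

For $y$ in the box, the inflow $b_s(y)=\gamma\sum_{s',a'}P_\theta(s\mid s',a')y(s',a')$ satisfies
$$|b_s(y)|\le\lambda b_s(\nu)\le\lambda\sum_a\nu(s,a).$$
Hence we can add a common real number to all entries of $\bar x(s,\cdot)$ and clip again, so that the entries sum to $b_s(y)$. Call the result $\Phi(y)(s,\cdot)$.

All entries are nondecreasing in the added number. Thus the $\ell_1$ distance between two vectors obtained this way is the absolute difference of their sums. In particular $\Phi$ is well defined, and
$$\|\Phi(y)-\Phi(y')\|_1=\sum_s|b_s(y-y')|\le\gamma\|y-y'\|_1,\qquad\|\Phi(\bar x)-\bar x\|_1=\|B_\theta\bar x\|_1.$$
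The fixed point of $\Phi$ is a circulation in the box, within $2H\xi$ of $\bar x$. ∎

Define the *width* of $\nu\in F_\theta$ by
$$w_\theta(\nu)=\max\{\langle y,R\rangle:B_\theta y=0,\ |y|\le\nu\}.$$
Under the hypotheses of Lemma 8, both $y/\lambda$ and $-y/\lambda$ are feasible here. Therefore
$$|\langle x,R\rangle|\le\lambda\,w_\theta(\nu)+3H\xi.\tag{1}$$

## Appendix B: Proofs of Theorem 1 and Corollary 2: Hardness Below the Threshold

### B.1 The Construction

Let $n$ be a power of two, and put $T=32n^2\lceil\log_2(2d/\beta)\rceil$ and $\ell=2dT+10$. Choose the largest $n$ for which $2\ell\le H$. If $c_d$ is small enough, the assumption $N\ge1$ ensures that $n$ exists and that $n^d\ge N$. Set $\gamma=1-1/H$, so that $\gamma^\ell\ge1/2$.

**Probes.** A *probe* is a component without decisions. For each $i$ it tosses $T$ coins of bias $\theta_i$, keeping the counts in its state. It has $O(T^{d+1})$ states. Let $Z_i$ be $n$ times the fraction of heads in coordinate $i$.

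A *block* is an element $e\in\{0,\dots,n-1\}^d$. The probe *reports* $e$ if $Z_i\in[e_i+\frac18,e_i+\frac78]$ for all $i$, and it *fails* if it reports no block. By Hoeffding's inequality, with probability at least $1-\beta$ we have $|Z_i-n\theta_i|<1/8$ for all $i$. This has two consequences.

- **(P1)** For each $\theta$ there is a block $e(\theta)$ such that the probability of reporting a different block is at most $\beta$.
- **(P2)** If $n\theta_i\in[e_i+\frac14,e_i+\frac34]$ for all $i$, the probe reports $e$ with probability at least $1-\beta$.

**The formula part.** Identify the blocks with the vectors of $\mathbb F_2^{d\log_2n}$. There is one copy of the following component for each vector $j$ in this space. The *mode* of block $e$ in copy $j$ is $\langle e,j\rangle\in\mathbb F_2$. Two distinct blocks have different modes in exactly half of the copies.

1. Run a probe. If it reports a block of mode $0$, move to the state of a uniformly random clause. If it reports a block of mode $1$, draw a uniformly random literal occurrence and move to the state of its variable.
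2. At a clause state, the policy picks one of the three literals. At the state of variable $v$, it picks $v$ or $\neg v$. The run moves to the state of that literal. The copy has only one state per literal.
3. At the literal state, the policy answers *true* or *false*.
4. Run a second probe, keeping the answer in the state. The run wins if the answer is *true* and the reported block has mode $0$, or if the answer is *false* and it has mode $1$.

A win has payoff $1$. All other outcomes, including a failed probe, have payoff $0$.

**The calibration part.** Fix $k$ rational points of $[\frac14,\frac34]^d$, called *calibrations*, at pairwise distance at least $k^{-1/d}/4$. A grid with $\lceil k^{1/d}\rceil$ points per axis provides them. The policy picks a calibration $c$, and a probe is run. Let $Y_i$ indicate that the fractional part of $Z_i$ exceeds $1/2$. Whether or not the probe reports a block, the payoff is $1-\|c-Y\|_2^2/d$. Its expectation is $-\|c-\mathbb E_\theta Y\|_2^2/d$ plus a term independent of $c$.

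The initial state enters the calibration part with probability $1/2$, and otherwise enters a uniformly random copy in the formula part. All runs are padded to reach their terminal at time $\ell$. The model is acyclic and has polynomial size.

### B.2 Satisfiable Formulas

Fix a satisfying assignment. In every copy, pick a true literal at each clause state, pick the false literal at each variable state, and answer truthfully. This behavior wins whenever both probes report the same block.

Fix $\theta$, and let $p$ be the probability of reporting $e(\theta)$. Our behavior wins with probability at least $p^2$. Any policy can win only if neither probe fails. By (P1), this has probability at most $\min\{1,p+\beta\}^2\le p^2+2\beta$.

Combine this behavior with each of the $k$ calibrations. At every $\theta$, one of the resulting policies is optimal in the calibration part. The formula part has weight $1/2$, so the regret is at most $\beta$.

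### B.3 Formulas Far from Satisfiable

Fix a memoryless randomized policy $\pi$. Let $f(e)$ be its probability of losing the formula part, given that both probes report $e$.

**Lemma 9.** *At most one block has $f(e)<1/120$.*

*Proof.* Consider one copy. Let $t_x$ be the probability of answering *true* at literal $x$, and let $f_0,f_1$ be the losing probabilities in the two modes. For a uniformly random clause $\kappa$,
$$f_0\ge\mathbb E\Big[1-\max_{x\in\kappa}t_x\Big],\qquad 3f_1\ge\mathbb E\sum_{x\in\kappa}\min\{t_x,t_{\neg x}\}.$$
For each variable, make true the literal with the larger $t_x$, breaking ties arbitrarily. If this assignment falsifies $\kappa$, then $t_x=\min\{t_x,t_{\neg x}\}$ for all $x\in\kappa$, and the two integrands sum to at least $1$. Hence $f_0+3f_1\ge1/10$, so $f_0+f_1\ge1/30$.

Distinct blocks $e,e'$ have different modes in half of the copies. Thus $f(e)+f(e')\ge1/60$. ∎

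We next choose test points. The mean $\mathbb E_\theta Y_i$ is a continuous function of $\theta_i$ alone. It is at most $\beta$ when $n\theta_i=e_i+\frac14$, and at least $1-\beta$ when $n\theta_i=e_i+\frac34$. So for each block $e$ and calibration $c$ there is a point $\theta^{e,c}$ that satisfies the hypothesis of (P2) and has $\mathbb E Y=c$.

At $\theta^{e,c}$, answering according to the mode of $e$ in each copy wins the formula part with probability at least $1-2\beta$. The policy $\pi$ wins with probability at most $1-f(e)+2\beta$. If $f(e)\ge1/120$, its shortfall in this part is at least $1/120-4\beta\ge1/250$.

In the calibration part, $c$ is optimal at $\theta^{e,c}$. If $\pi$ picks $c$ with probability at most $1/2$, its shortfall there is at least $k^{-2/d}/(32d)$.

The two parts can be optimized separately, and each has weight $\gamma^\ell/2\ge1/4$. Hence $V^*_\theta-V^\pi_\theta\ge k^{-2/d}/(1000d)$ at all but at most one of the $kn^d$ test points. If a portfolio has fewer than $kN\le kn^d$ members, this bound holds for all of them at some test point. This proves Theorem 1. ∎

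*Proof of Corollary 2.* Put $g=1/(1000d)$, $k=1$ and $\beta=g/(4\lceil C\rceil)$. Choose $c\le g/4$ so small that $cH^{d/2}<N$ whenever $cH^{d/2}\ge1$. The returned portfolio would have regret at most $g/2$ for satisfiable formulas, and at least $g$ for formulas far from satisfiable. Evaluating it on $\Gamma$ with $\varepsilon=g/4$ distinguishes the two cases in polynomial time. ∎

## Appendix C: Proofs of Theorems 3 and 4: Relaxation and Rounding

We prove both upper bounds with error $O(\varepsilon)$. Dividing $\varepsilon$ by a constant gives the stated forms. Fix an integer $1\le m\le L$, and put
$$D=m^d,\qquad\eta=\frac1{12D},\qquad\zeta=\frac\varepsilon{H^2}.$$
The polynomials in $\theta$ of degree less than $m$ form a space of dimension at most $D$.

### C.1 Cells

**Definition 2 (Cell).** A *cell* is a set $\mathcal C\subseteq\Gamma$ with a center $o\in\mathcal C$ such that, for every policy $\pi$:

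- **(C1)** $|\mu^\pi_\theta-\mu^\pi_o|\le\eta\mu^\pi_o+[\zeta]$ for all $\theta\in\mathcal C$;
- **(C2)** on $\mathcal C$, the function $\theta\mapsto V^\pi_\theta$ is within $\varepsilon$ of a polynomial of degree less than $m$.

Both properties pass to mixtures by averaging.

**Lemma 10.** *In polynomial time, $\Gamma$ can be partitioned into $Q\le H^{d/2}\varepsilon^{-d/m}L^{O(1)}$ cells.*

*Proof.* Choose integers $T=O(HL)$ and $K=O(\varepsilon^{-1/m}+DL)$, with $K\ge2$, such that
$$\gamma^T\le\zeta/4,\qquad 2K^{-m}\le\varepsilon/2,\qquad 2\mathrm e^3(1+\eta)^{1-K}\le\zeta/2.$$
We partition $\Gamma$ so that any two points $\theta,o$ of one part satisfy
$$|\theta_i-o_i|\le\min\Big\{\frac{u_i}{2K},\ \frac1K\sqrt{\frac{u_i}{2T}}\Big\},\qquad u_i=\min\{o_i,1-o_i\}.\tag{2}$$
On each half of an axis, group the grid coordinates whose distance to the nearer endpoint lies in $(2^{-j-1},2^{-j}]$. There are $O(L)$ groups, and group $j$ needs $O(K+K\sqrt{T2^{-j}})$ intervals. This gives $O(KL+K\sqrt T)$ intervals per axis, and their products give the stated count.

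Fix a part, any center $o$ in it, a point $\theta$ in it, and a policy $\pi$. All expectations below are under $\pi$ and $o$. Put
$$X_t=\frac{P_\theta(s_t\mid s_{t-1},a_{t-1})}{P_o(s_t\mid s_{t-1},a_{t-1})}-1,\qquad\Lambda=\prod_{t=1}^T(1+X_t).$$
Thus $\Lambda$ is the likelihood ratio of the run up to time $T$. By Lemma 7 and (2), $|X_t|\le1/(2K)$. Given the past, $X_t$ has mean zero and second moment at most $1/(TK^2)$.

*Property (C1).* For $|x|\le1/(2K)$, Taylor's theorem gives $(1+x)^{\pm K}\le1\pm Kx+3K^2x^2$. Hence $\mathbb E\Lambda^{\pm K}\le(1+3/T)^T\le\mathrm e^3$. By Markov's inequality,
$$\mathbb E\big[|\Lambda-1|\,\mathbf 1_{|\Lambda-1|>\eta}\big]\le\mathrm e^3(1+\eta)^{1-K}+\mathrm e^3(1-\eta)^K\le\zeta/2.$$
Let $W(s,a)=(1-\gamma)\sum_{t\le T}\gamma^t\mathbf 1[s_t=s,a_t=a]$, so that $\|W\|_1\le1$. Times up to $T$ contribute $\mathbb E[(\Lambda-1)W]$ to $\mu^\pi_\theta-\mu^\pi_o$. In absolute value this is at most $\eta\mu^\pi_o+[\zeta/2]$. Later times contribute at most $2\gamma^T\le\zeta/2$ in $\ell_1$.

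*Property (C2).* Let $E_j^t$ be the $j$th elementary symmetric polynomial in $X_1,\dots,X_t$, so that $\Lambda=\sum_jE_j^T$. In the recursion $E_j^t=E_j^{t-1}+X_tE_{j-1}^{t-1}$, the two summands are orthogonal. Induction on $t$ gives
$$\mathbb E\big[(E_j^T)^2\big]\le\binom Tj(TK^2)^{-j}\le K^{-2j}.$$
For a fixed run, each $X_t$ is linear in $\theta-o$. Therefore $\sum_{j<m}\mathbb E[\langle W,R\rangle E_j^T]$ is a polynomial of degree less than $m$. It differs from $V^\pi_\theta$ by at most $\gamma^T+\sum_{j\ge m}K^{-j}\le\varepsilon$. ∎

### C.2 Rounding on One Cell

**Definition 3 (Relaxed policy).** A *relaxed policy* on a cell $\mathcal C$ consists of $\mu\in F_o$ and, for each $\theta\in\mathcal C$, a point $\nu_\theta\in F_\theta$ such that
$$|\nu_\theta-\mu|\le\eta\mu+[\zeta].\tag{3}$$
Its value is $v(\theta)=\langle\nu_\theta,R\rangle$.

With auxiliary variables for the slack, these conditions form a linear program of polynomial size. By (C1), every policy $\pi$ gives a relaxed policy with $v(\theta)=V^\pi_\theta$.

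**Lemma 11 (Rounding).** *For every relaxed policy there is a set $\Sigma$ of at most $2D(D+1)$ memoryless deterministic policies with*
$$\max_{\sigma\in\Sigma}V^\sigma_\theta\ge v(\theta)-O(\varepsilon)\qquad(\theta\in\mathcal C).$$
*From a rational relaxed policy, a superset of such a $\Sigma$ can be computed in polynomial time.*

*Proof.* Write $w(\theta)=w_\theta(\nu_\theta)$. All hidden constants in this proof are absolute.

*Step 1: one pair of mixtures for each point.* For $\psi\in\mathcal C$, let $y_\psi$ be a circulation attaining $w(\psi)$. Let $\tau=\tau_\psi$ be a mixture whose occupancy measure at $\psi$ is $\nu_\psi+y_\psi/2\in F_\psi$. Then
$$V^{\tau_\psi}_\psi=v(\psi)+w(\psi)/2.\tag{4}$$
Since $\eta\le1/12$, condition (3) gives $|\mu^\tau_\psi-\mu|\le\frac58\mu+[2\zeta]$. By (C1), $(1-\eta)\mu^\tau_o\le\mu^\tau_\psi+[\zeta]$, and so $\mu^\tau_o\le2\mu+[4\zeta]$. Applying (C1) again,
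$$|\mu^\tau_o-\mu|\le\big(2\eta+\tfrac58\big)\mu+[O(\zeta)]\le\mu+[O(\zeta)].$$
By Lemma 8 there is a circulation $z$ at $o$ with $|z|\le\mu$ and $\|z-(\mu^\tau_o-\mu)\|_1=O(H\zeta)$. Let $\tau'_\psi$ be a mixture whose occupancy measure at $o$ is $\mu-z\in F_o$. The even mixture $\bar\tau_\psi$ of $\tau_\psi$ and $\tau'_\psi$ then satisfies $\|\mu^{\bar\tau_\psi}_o-\mu\|_1=O(H\zeta)$.

*Step 2: each pair has average value close to $v$.* For all $\theta\in\mathcal C$, (C1) and (3) give
$$|\mu^{\bar\tau_\psi}_\theta-\nu_\theta|\le2\eta\mu+[O(H\zeta)]\le3\eta\nu_\theta+[O(H\zeta)].$$
The difference on the left is a circulation at $\theta$. By (1) and $H^2\zeta=\varepsilon$,
$$|V^{\bar\tau_\psi}_\theta-v(\theta)|\le\frac{w(\theta)}{4D}+O(\varepsilon).\tag{5}$$
Put $q_\psi(\theta)=\frac12\big(V^{\tau_\psi}_\theta-V^{\tau'_\psi}_\theta\big)$. Then
$$\max\big\{V^{\tau_\psi}_\theta,V^{\tau'_\psi}_\theta\big\}=V^{\bar\tau_\psi}_\theta+|q_\psi(\theta)|.\tag{6}$$
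Since $q_\theta(\theta)=V^{\tau_\theta}_\theta-V^{\bar\tau_\theta}_\theta$, (4) and (5) also give $q_\theta(\theta)\ge w(\theta)/4-O(\varepsilon)$.

*Step 3: $D$ pairs suffice.* By (C2), each $q_\psi$ is within $\varepsilon$ on $\mathcal C$ of a polynomial $p_\psi$ of degree less than $m$. Let $\Psi\subseteq\mathcal C$ index a barycentric spanner of these polynomials, or be any singleton if they all vanish. Then $|\Psi|\le D$.

Fix $\theta\in\mathcal C$. Expanding $p_\theta$ in the spanner shows that some $\psi\in\Psi$ has $|p_\psi(\theta)|\ge|p_\theta(\theta)|/D$. For this $\psi$,
$$|q_\psi(\theta)|\ge\frac{w(\theta)}{4D}-O(\varepsilon).$$
Substitute this and (5) into (6). The width terms cancel, so one of $\tau_\psi,\tau'_\psi$ has value at least $v(\theta)-O(\varepsilon)$ at $\theta$.

*Step 4: deterministic policies.* Fix a polynomial as in (C2) for each memoryless deterministic policy. By Carathéodory's theorem, the average of these polynomials under a mixture is a convex combination of those of at most $D+1$ policies in its support. At every $\theta\in\mathcal C$, the best of these policies is at most $2\varepsilon$ worse than the mixture. Applying this to the at most $2D$ mixtures of Step 3 gives $\Sigma$.

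Step 1 requires only linear programs and vertex decompositions, with $z$ found by minimizing its $\ell_1$ error. The union of the supports of all its mixtures contains $\Sigma$. ∎

### C.3 Proof of Theorem 3

Take $m=\lfloor L\rfloor$, so that $\varepsilon^{-1/m}\le2$ and $D\le L^d$. On each cell, apply Lemma 11 to the relaxed policy given by $\pi$. The union has at most $2D(D+1)Q\le H^{d/2}L^{O(1)}$ members and dominates $\pi$ up to $O(\varepsilon)$ on $\Gamma$. Lemma 7 extends this to the box.

For the lower bound, use the model of Theorem 1 with $k=1$, $\beta=1/(4000d)$ and
$$\varphi=(v\vee v\vee v)\wedge(\neg v\vee\neg v\vee\neg v).$$
Let $\pi$ answer *true* after a clause state and *false* after a variable state. It wins whenever both probes report the same block, so its regret is at most $\beta$ by the argument of Appendix B.2. A portfolio dominating it up to $\varepsilon$ has regret at most $\beta+\varepsilon<1/(1000d)$. Since $\varphi$ is far from satisfiable, this portfolio has at least $\max\{1,N\}=\Omega(H^{d/2})$ members. ∎

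### C.4 Proof of Theorem 4

**Targets.** On each cell, find by exhaustive search points $\theta^1,\dots,\theta^r$, with $r\le D$, whose vectors of monomials of degree less than $m$ form a barycentric spanner of all such vectors on the cell. Every polynomial $p$ of degree less than $m$ then satisfies $p(\theta)=\sum_i\lambda_i(\theta)p(\theta^i)$ on the cell. The coefficients $\lambda_i(\theta)\in[-1,1]$ are computable and independent of $p$.

A *target* is a function $f=\sum_ia_i\lambda_i$ in which each $a_i\in[-1,2]$ is a multiple of $\varepsilon/D$. There are at most $(4D/\varepsilon)^D$ targets. By (C2), the value function of every policy is within $2\varepsilon$ of some target on the cell.

**The candidate pool.** For each cell and target $f$, solve the linear program for a relaxed policy with $v\ge f-2\varepsilon$. If it is feasible, add the policies computed by Lemma 11 to a pool $\mathcal P$.

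If $V^\pi$ is within $2\varepsilon$ of $f$, the program is feasible, and every solution has $v\ge V^\pi-4\varepsilon$. Hence, for every policy $\pi$, some subset of $\mathcal P$ with at most $2D(D+1)Q$ members dominates $\pi$ up to $O(\varepsilon)$ on $\Gamma$.

**Selection.** For $t=0,\varepsilon,2\varepsilon,\dots$, run greedy set cover on the universe $\Gamma$ with the sets
$$\{\theta\in\Gamma:V^*_\theta-V^\sigma_\theta\le t\},\qquad\sigma\in\mathcal P.$$
Return the first cover with at most $2kD(D+1)Q(1+\ln|\Gamma|)$ members.

Apply the property of the pool to $k$ policies with regret at most $\rho^{\mathrm{HD}}_k+\varepsilon$. It yields a cover of size at most $2kD(D+1)Q$ at some tested $t\le\rho^{\mathrm{HD}}_k+O(\varepsilon)$. Greedy set cover loses a factor of at most $1+\ln|\Gamma|=O(L)$ (Chvátal 1979), so the algorithm stops no later than this $t$. By Lemma 7, the output has regret at most $t+\varepsilon$. Its size is at most $kH^{d/2}\varepsilon^{-d/m}L^{O(1)}$.

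**Running time.** Generating the targets costs $(H/\varepsilon)^{O(D)}$, and all other work is polynomial in the input length, $H$, $1/\varepsilon$ and the number of targets. The choice $m=\min\{\lceil d/\alpha\rceil,\lfloor L\rfloor\}$ gives the polynomial-time statement. The choice $m=\lfloor L\rfloor$ removes $\varepsilon^{-\alpha}$ at the stated cost.

For $k=1$, take $m=\lfloor L\rfloor$ and use only the targets $f=V^*-j\varepsilon$ with $0\le j\le\lceil1/\varepsilon\rceil$. For $j=\lceil\rho_1^{\mathrm{HD}}/\varepsilon\rceil$, a nearly optimal policy makes the program feasible on every cell. The same selection argument applies, and the running time is polynomial. ∎

## Appendix D: Proof of Theorem 5: Unshared Parameters

Lemma 11 uses (C1) and (C2) only for memoryless deterministic policies and their mixtures. To compete with $\rho_k$, Appendix C.4 needs them in addition only for memoryless randomized policies. It therefore suffices to partition $\Gamma$ into $\varepsilon^{-d/m}L^{O(1)}$ parts on which both properties hold for all memoryless $\pi$.

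Choose $K=O(D+\varepsilon^{-1/m})$ with $4d/K\le\eta$ and $6(2d/K)^m\le\varepsilon$. In place of (2), require only $|\theta_i-o_i|\le u_i/(2K)$. This takes $O(KL)$ intervals per axis, which gives the required count.

Let $P^\pi_\theta$ be the transition matrix of $\pi$. Each parameter occurs in at most one row of $I-\gamma P^\pi_\theta$, so every minor is multi-affine. By Cramer's rule, $\mu^\pi_\theta(s,a)$ is a ratio of multi-affine functions. On the box, the denominator $\det(I-\gamma P^\pi_\theta)$ is positive and the numerator is nonnegative.

A multi-affine function $h$ has the expansion
$$h(z)=\sum_{x\in\{0,1\}^d}h(x)\prod_iz_i^{x_i}(1-z_i)^{1-x_i}.$$
Suppose that $h\ge0$ on the box and that $z\in\mathbb C^d$ satisfies $|z_i-o_i|\le bu_i$, where $b\le1/(4d)$. The expansion gives
$$|h(z)-h(o)|\le\big((1+b)^d-1\big)h(o)\le2db\,h(o).$$
Applying this to numerator and denominator yields $|\mu^\pi_z-\mu^\pi_o|\le8db\,\mu^\pi_o$.

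Taking $b=1/(2K)$ proves (C1). Taking $b=1/(4d)$ shows that $t\mapsto V^\pi_{o+t(\theta-o)}$ is analytic and bounded by $3$ on the disc $|t|\le K/(2d)$. By Cauchy's estimates, the Taylor polynomial of $V^\pi$ at $o$ of degree $m-1$ has error at most $3\sum_{j\ge m}(2d/K)^j\le\varepsilon$ at $\theta$. This proves (C2). ∎

## Appendix E: Proof of Proposition 6: A Policy That Is Never Optimal

The initial state offers a *safe* action and one action for each point $c$ of a rational grid in $[0,1]^d$. The grid has $O(\varepsilon^{-d/2})$ points and comes within $\sqrt\varepsilon/2$ of every $\theta$ in the maximum norm.

After any action, the model draws $i$ uniformly and tosses two coins $Y,Y'$ of bias $\theta_i$, reaching a terminal at time $3$. Action $c$ has payoff $1-(c_i-Y)^2$. The safe action has payoff $1-\varepsilon-(Y-Y')^2/2$.

Put $\gamma=1/2$ and $h(\theta)=1-\frac1d\sum_i\theta_i(1-\theta_i)$. The values of action $c$ and of the safe action are, respectively,
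$$\tfrac18\big(h(\theta)-\|\theta-c\|_2^2/d\big)\qquad\text{and}\qquad\tfrac18\big(h(\theta)-\varepsilon\big).$$
It follows that $\frac18(h(\theta)-\varepsilon/4)\le V^*_\theta\le\frac18h(\theta)$. So the safe action is never optimal, and it witnesses $\rho_1\le\varepsilon/8$.

A somewhere-optimal policy uses only grid actions. Let $\bar c$ be their mean under the policy. By convexity, its regret at $\theta$ is at least $\frac18\big(\|\theta-\bar c\|_2^2/d-\varepsilon/4\big)$.

If a portfolio of such policies has regret at most $\rho_1+\varepsilon\le2\varepsilon$, the balls of radius $\sqrt{17d\varepsilon}$ around its means cover $[0,1]^d$. Comparing volumes gives $\Omega(\varepsilon^{-d/2})$ members. ∎
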